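\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amsfonts,cite}

\newcommand{\ins}{\boldsymbol{\omega}}
\newcommand{\fed}{f^{\mathsf{ed}}}
\newcommand{\fsc}{f^{\mathsf{sc}}}
\newcommand{\coed}{c^{\star}_{\mathsf{ed}}}
\newcommand{\cosc}{c^{\star}_{\mathsf{sc}}}
\newcommand{\PoS}{\mathsf{PoS}}

\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{corollary}{\textbf{Corollary}}
\newtheorem{definition}{\textbf{Definition}}

\title{A Short Proof of the Worst-Case Price of Security
in the Two-Bus Topology}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Preventive security-constrained economic dispatch schedules generation so
that no line is overloaded after a single line outage. Its optimal cost,
divided by that of ordinary economic dispatch, is called the \textit{price
of security}. Hajiesmaili, Cai, and Mallada determined the largest value of
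this ratio for two buses joined by two lines, under DC power flow with
positive linear costs and nonnegative demands. Their proof compares
different instances through three lemmas. In this paper, we prove the same
theorem by examining one instance at a time, with no case analysis. The
argument rests on one observation: when security multiplies the transfer
limit by a factor $\theta$, at least a fraction $\theta$ of the cheap
generation is retained. The worst-case ratio is then a weighted average of
$1$ and the ratio of the two marginal costs. When these costs differ, the
proof also identifies every worst-case instance.
\end{abstract}

\section{Introduction}

A power system is expected to serve its load cheaply and to survive the
loss of a component. Economic dispatch (ED) addresses the first
requirement, and security-constrained economic dispatch (SCED) adds the
second~\cite{alsac}. In the preventive form of SCED, one schedule must
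respect the line limits both before and after an outage, whereas the
corrective form allows generation to be rescheduled~\cite{monticelli}. A
preventive schedule therefore holds back transmission capacity that could
have carried cheap power.

The resulting expense has been studied from several angles.
G\"uler~\cite{guler} evaluates the economic effect of security criteria in
electricity markets, and Ovaere and Proost~\cite{ovaere} weigh congestion
costs against interruption costs. The closest work to this paper is that of
Hajiesmaili, Cai, and Mallada~\cite{hcm}, who introduced the price of
security. Their main result, Theorem~1 of~\cite{hcm}, gives its maximum over
all generation capacities and demands in a network of two buses and two
lines, together with an instance that attains it.

The proof in~\cite{hcm}, which is the only one we know of, approaches the
worst instance in stages. One lemma varies the cheap capacity and splits
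into two cases. A second varies the demand at the cheap bus. A third
redistributes a fixed total demand and splits into three cases, one handled
by differentiation and another by perturbing the demand in both directions.
The theorem is obtained by combining the three.

In this paper, we prove the theorem in the same model without comparing
instances. The optimal cheap output is a minimum of three numbers, and
security shrinks none of them by more than it shrinks the transfer limit.
Together with the fact that no unit of power costs less than the cheap
price, this bounds the ratio for every instance. Both estimates are
equalities at the instance proposed in~\cite{hcm}. The complete argument is
in the first two parts of the Appendix and relies on no outside result.

The model, the reduction of the line constraints to transfer limits, and
the statement of the theorem are due to~\cite{hcm}. So is the closed form of
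the optimal costs when the cheap generator can cover all demand. Our scaling
step is a special case of a textbook fact: a concave function $g$ with
$g(0)\geq 0$ satisfies $g(\theta f)\geq\theta g(f)$ for $\theta\in[0,1]$.
Scaling down line limits is also a familiar way to approximate $N-1$
constraints~\cite{buffer}. Our contribution is to show that this one step
can replace all three lemmas in the proof of the theorem.

\section{System Model}
\label{sec:model}

This section recalls the two-bus model of~\cite{hcm} and writes both
dispatch problems as one linear program with a parameter.

\subsection{Power System}

Bus $v\in\{1,2\}$ has a demand $d_v\geq 0$ and a generator with output
$q_v$, capacity $\overline{q}_v\geq 0$, and cost $\alpha_v q_v$. We number
the buses so that $\alpha_1\leq\alpha_2$ and write $D:=d_1+d_2$. We take
$\alpha_1>0$ and $D>0$, so that the ratios below are defined.

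The buses are joined by two lines. Line $e\in\{1,2\}$ has susceptance
$B_e>0$ and limit $\overline{f}_e>0$. Under DC power flow, the transfer
$q_1-d_1$ from bus $1$ to bus $2$ is shared among the lines in service in
proportion to their susceptances.

\subsection{Economic Dispatch}

With both lines in service, line $e$ carries $B_e(q_1-d_1)/(B_1+B_2)$. The
line limits therefore amount to $|q_1-d_1|\leq\fed$, where
\begin{equation}
\fed:=(B_1+B_2)\min\left\{\frac{\overline{f}_1}{B_1},
\frac{\overline{f}_2}{B_2}\right\}.
\end{equation}
Thus \textsf{ED} is the following problem with $f=\fed$:
\begin{subequations}
\label{eq:lp}
\begin{align}
\mathsf{P}(f):\ \min_{q_1,q_2}\quad & \alpha_1q_1+\alpha_2q_2\\
\text{s.t.}\quad & 0\leq q_v\leq\overline{q}_v,\quad v=1,2,\\
& q_1+q_2=D,\\
& |q_1-d_1|\leq f.
\end{align}
\end{subequations}

\subsection{Security-Constrained Economic Dispatch}

If either line fails, the other carries the whole transfer. Security thus
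adds the constraint $|q_1-d_1|\leq\fsc$, where
\begin{equation}
\fsc:=\min\{\overline{f}_1,\overline{f}_2\}.
\end{equation}
Since $(B_1+B_2)/B_e>1$ for both lines, we have
\begin{equation}
\theta:=\fsc/\fed\in(0,1).
\end{equation}
The new constraint implies the old one, so \textsf{SCED} is
$\mathsf{P}(\fsc)$.

\subsection{Price of Security}

The lines and cost coefficients are fixed, and an instance
$\ins=(\overline{\mathbf{q}},\mathbf{d})$ specifies the capacities and
demands. Let $\Omega$ consist of the instances for which both problems are
feasible, and let $\coed(\ins)$ and $\cosc(\ins)$ be the two optimal costs.
We omit the argument $\ins$ when it is clear.

\begin{definition}[from~\cite{hcm}]
The \emph{price of security} of $\ins\in\Omega$ and its worst-case value are
\begin{equation}
\PoS(\ins):=\frac{\cosc(\ins)}{\coed(\ins)},\qquad
\PoS:=\sup_{\ins\in\Omega}\PoS(\ins).
\end{equation}
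\end{definition}

Note that $\Omega$ includes instances in which cheap capacity is scarce,
and instances in which one of the buses cannot serve its own load.

\section{Analysis of 2-Bus Topology}

In this section, we first determine how the transfer limit affects the
optimal dispatch, and then deduce the worst case. The assumptions of
Section~\ref{sec:model} are in force throughout. The proofs are collected
in the Appendix.

\subsection{Impact of the Transfer Limit}

Cheap output is capped by three quantities: the capacity of the generator,
the total demand, and the local demand plus the transfer limit.
Accordingly, for a given instance, let
\begin{equation}
\label{eq:g}
g(f):=\min\{\overline{q}_1,\ D,\ d_1+f\}.
\end{equation}

\begin{lemma}
\label{lem:scale}
Let $\ins\in\Omega$. For $f\in\{\fed,\fsc\}$, the optimal cost of
$\mathsf{P}(f)$ is
\begin{equation}
\label{eq:cost}
\alpha_2D-(\alpha_2-\alpha_1)\,g(f).
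\end{equation}
Moreover,
\begin{equation}
\label{eq:scale}
g(\fsc)\geq\theta\,g(\fed).
\end{equation}
\end{lemma}

The second term of~\eqref{eq:cost} is the saving relative to buying all
power at the expensive price. Lemma~\ref{lem:scale} says that a secure
dispatch keeps at least a fraction $\theta$ of this saving, whatever the
capacities and demands are.

\subsection{The Worst-Case Instance}

The main theorem of~\cite{hcm} follows.

\begin{theorem}
\label{thm:pos}
In the $2$-bus topology with $0<\alpha_1\leq\alpha_2$ and nonnegative
demands, not both zero,
\begin{equation}
\label{eq:pos}
\PoS=\theta+(1-\theta)\frac{\alpha_2}{\alpha_1}
=\frac{\alpha_2}{\alpha_1}-\frac{(\alpha_2-\alpha_1)\fsc}{\alpha_1\fed}.
\end{equation}
This value is attained by every $\ins\in\Omega$ with
\begin{equation}
\label{eq:worst}
d_1=0,\qquad d_2=\fed,\qquad \overline{q}_1\geq\fed.
\end{equation}
An instance satisfying~\eqref{eq:worst} belongs to $\Omega$ if and only if
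$\overline{q}_2\geq\fed-\fsc$.
\end{theorem}

The last sentence spells out the feasibility requirement that~\cite{hcm}
imposes through the definition of $\Omega$. The weighted average
in~\eqref{eq:pos} has a direct meaning. In the worst case, \textsf{ED} buys
everything at the price $\alpha_1$, and security moves a fraction
$1-\theta$ of that purchase to the price $\alpha_2$.

Since the upper bound comes from just two inequalities, its equality case
is easy to read off.

\begin{corollary}
\label{cor:unique}
If, in addition, $\alpha_1<\alpha_2$, then every $\ins\in\Omega$ that
attains~\eqref{eq:pos} satisfies~\eqref{eq:worst}.
\end{corollary}

The proof of Theorem~\ref{thm:pos} uses the lines only through the
inequalities $0<\fsc\leq\fed$. It therefore applies unchanged to two buses
joined by any number of parallel lines, with any list of outages that each
leave some line in service. A set $S$ of lines in service permits a
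transfer of $(\sum_{e\in S}B_e)\min_{e\in S}\overline{f}_e/B_e$. One takes
$\fed$ to be this value for the intact network, and $\fsc$ to be its
minimum over the intact network and the listed outages.

\section{Numerical Examples}

We illustrate the two inequalities of the proof on the two-bus test case
of~\cite{hcm}, where $\alpha_1=1$, $\alpha_2=2$, $\fed=200$, and
$\fsc=100$. Here $\theta=1/2$ and $\PoS=3/2$. Table~\ref{tab:ex}
evaluates~\eqref{eq:g} and~\eqref{eq:cost} on four instances with
$\overline{q}_2=300$.

\begin{table}[h]
\centering
\caption{Cheap output, cost, and price of security}
\label{tab:ex}
\setlength{\tabcolsep}{4pt}
\begin{tabular}{ccc|cc|cc|c}
$\overline{q}_1$ & $d_1$ & $d_2$ & $g(\fed)$ & $g(\fsc)$ &
$\coed$ & $\cosc$ & $\PoS(\ins)$\\ \hline
150 & 0   & 200 & 150 & 100 & 250 & 300 & $6/5$\\
300 & 0   & 300 & 200 & 100 & 400 & 500 & $5/4$\\
300 & 100 & 200 & 300 & 200 & 300 & 400 & $4/3$\\
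300 & 0   & 200 & 200 & 100 & 200 & 300 & $3/2$
\end{tabular}
\end{table}

In the first row, both~\eqref{eq:scale} and $\coed\geq\alpha_1D$ are
strict. Only the former is tight in the second row, and only the latter in
the third. Both are tight in the last row.

The sign convention on demands, which is implicit in~\cite{hcm}, cannot be
dropped. With $\overline{q}_1=300$, $d_1=-100$, and $d_2=200$, the two costs
would be $100$ and $200$, giving a ratio of $2$.

\section{Conclusions and Future Directions}

We have derived the two-bus theorem of~\cite{hcm} from a termwise
comparison of two minima. The same argument covers parallel lines and, for
two lines and distinct costs, determines all worst-case instances.

In a meshed network the dispatch no longer reduces to one variable, so the
closed form in Lemma~\ref{lem:scale} is unavailable. The exact worst case
for such networks, a question raised in~\cite{hcm}, is not settled here. Our
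proof suggests asking what fraction of the saving from cheap generation a
secure dispatch can always retain, since that is all the upper bound uses.

\appendix

\subsection{Proof of Lemma~\ref{lem:scale}}

Substitute $q_2=D-q_1$ in~\eqref{eq:lp}. The constraints become
\begin{equation}
\label{eq:interval}
\max\{0,\ D-\overline{q}_2,\ d_1-f\}\leq q_1\leq g(f),
\end{equation}
and this interval is nonempty because $\ins\in\Omega$. The cost becomes
$\alpha_2D-(\alpha_2-\alpha_1)q_1$, which is nonincreasing in $q_1$. Hence
$q_1=g(f)$ is optimal, which gives~\eqref{eq:cost}. Since $0<\theta\leq1$
and $\overline{q}_1,D,d_1\geq0$, comparing term by term gives
\[
\theta\,g(\fed)=\min\{\theta\overline{q}_1,\ \theta D,\ \theta d_1+\fsc\}
\leq g(\fsc).
\]

\subsection{Proof of Theorem~\ref{thm:pos}}

Let $\ins\in\Omega$. By Lemma~\ref{lem:scale},
\begin{align}
\cosc&\leq\alpha_2D-\theta(\alpha_2-\alpha_1)\,g(\fed)\nonumber\\
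&=\theta\,\coed+(1-\theta)\,\alpha_2D.\label{eq:key}
\end{align}
Every unit of power costs at least $\alpha_1$, so $\coed\geq\alpha_1D>0$.
Dividing~\eqref{eq:key} by $\coed$ yields
\[
\PoS(\ins)\leq\theta+(1-\theta)\frac{\alpha_2}{\alpha_1}.
\]

Under~\eqref{eq:worst}, we have $g(\fed)=D$ and $g(\fsc)=\fsc=\theta D$, so
both~\eqref{eq:key} and $\coed\geq\alpha_1D$ are equalities. Finally,
by~\eqref{eq:interval}, such an instance is feasible for \textsf{SCED}, and
hence for both problems, exactly when $\fed-\overline{q}_2\leq\fsc$. This
completes the proof.

\subsection{Proof of Corollary~\ref{cor:unique}}

Since $0<\theta<1$, an instance attaining~\eqref{eq:pos} has equality in
both $\coed\geq\alpha_1D$ and~\eqref{eq:key}. As $\alpha_1<\alpha_2$, these
equalities mean that $g(\fed)=D$ and $g(\fsc)=\theta D$. The first gives
$D\leq\overline{q}_1$ and $D\leq d_1+\fed$. Since
$\theta D<D\leq\overline{q}_1$, the minimum defining $g(\fsc)$ is attained
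by its third term. Therefore
\[
d_1+\fsc=\theta D\leq\theta d_1+\fsc,
\]
which forces $d_1=0$. It follows that $d_2=D=\fsc/\theta=\fed$ and
$\overline{q}_1\geq\fed$.

\end{document}
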